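\documentclass[3p,preprint]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}

\begin{document}
\begin{frontmatter}
\title{A short proof of two Condorcet-type properties of the linear ordering problem with ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The linear ordering problem with ties (\texttt{LOPT}) asks for a ranking of maximum total weight, where each pair of candidates carries one real weight for each of its two strict orders and one for a tie.
Kawashima and Sukegawa proved two structural theorems for this problem, the non-strict strong Condorcet criterion and the tie property, by passing to an optimization problem on unicycle-free directed graphs.
In this paper, we obtain both theorems, for arbitrary real weights, from a single inequality.
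It compares an optimal ranking with its rearrangement along the strongly connected components of the extended majority graph.
The rearrangement is a familiar one, and no auxiliary optimization problem is needed.
\end{abstract}

\begin{keyword}
Kemeny rule \sep Condorcet criterion \sep linear ordering problem \sep weak order
\end{keyword}
\end{frontmatter}

\section{Introduction}

Many methods of rank aggregation, including the Kemeny rule~\cite{Kemeny}, score a ranking by adding one term for each pair of candidates.
It is usually impossible to optimize all terms at once, because the relations preferred by different pairs conflict.
A Condorcet-type criterion identifies pairs whose preferred relation survives in every optimal ranking.
This paper gives a short proof of two such results for rankings with ties.

\subsection{Background}

For strict rankings, Truchon~\cite{Truchon} proved that Kemeny rankings obey the extended Condorcet criterion.
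Ando et al.~\cite{AST} sharpened it to the strong Condorcet criterion, which they proved for the linear ordering problem (\texttt{LOP}) with arbitrary weights.
Yoo and Escobedo~\cite{YE} gave a version of Truchon's criterion for Kemeny rankings with ties.

Kawashima and Sukegawa~\cite{KS} treated arbitrary weights and ties together, in the linear ordering problem with ties (\texttt{LOPT}).
Their non-strict strong Condorcet criterion (\texttt{NSCC}) forces certain strict comparisons, and their tie property forces certain ties.
Their proof has four stages.
They characterize the directed graphs that extend to rankings with ties, prove that the \texttt{LOPT} is equivalent to a problem over arc sets with three feasibility conditions, and then give one exchange argument on arc sets for each of the two theorems.
Both exchanges require all three conditions to be checked, and the second relies on the first.

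\subsection{Our contributions}

We prove both theorems of~\cite{KS} and their corollary, with no additional assumption, in two steps.
\begin{enumerate}
\item
We take any optimal ranking, stack the strongly connected components of the extended majority graph in topological order, and merge into one rank each component in which a tie is best for all pairs.
\item
We note that no pair loses weight under this change.
By optimality, no pair gains weight either, and all three statements follow.
\end{enumerate}

The theorems are due to Kawashima and Sukegawa, and stacking components is a known device.
Our contribution is the observation that this one comparison, made directly on rankings, replaces all four stages above.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the notation.
Section~\ref{sec:main} contains the statements and an example, and Section~\ref{sec:proofs} contains the entire proof.
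Section~\ref{sec:related} traces its ingredients in earlier work, and Section~\ref{sec:conclusion} notes a refinement.

\section{Preliminaries}\label{sec:prelim}

\subsection{The linear ordering problem with ties}

Let $V$ be a finite set of candidates, and let $\mathcal U$ be the set of its two-element subsets, called pairs.
A ranking is a surjection $\pi:V\to\{1,\ldots,p\}$ for some $p$, so ties are allowed throughout.
For each pair $\{x,y\}$, it selects one of the three relations $x\succ y$, $x\sim y$, and $y\succ x$, according as $\pi(x)$ is smaller than, equal to, or larger than $\pi(y)$.

An instance $\texttt{LOPT}(W)$ assigns arbitrary real weights $w^\succ_{xy}$, $w^\sim_{xy}$, and $w^\succ_{yx}$ to these relations.
For $e\in\mathcal U$, let $w_e(\pi)$ be the weight of the relation that $\pi$ selects for $e$.
A ranking is optimal if it maximizes
\begin{align*}
f(\pi)=\sum_{e\in\mathcal U}w_e(\pi).
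\end{align*}
There are finitely many rankings, so an optimal one exists.
Let $M_e$ be the largest of the three weights of $e$.
We call a relation for $e$ \emph{best} if its weight is $M_e$.

\subsection{The extended majority graph}

The following is Definition~3 of~\cite{KS}, phrased in terms of best relations.

\begin{definition}[Extended majority graph]\label{def:graph}
The directed graph $H_W=(V,B_W)$ has, between distinct candidates $x$ and $y$,
\begin{itemize}
\item no arc, if all three relations are best;
\item only the arc $(x,y)$, if $x\succ y$ is the only best relation, and likewise with $x$ and $y$ exchanged;
\item both arcs otherwise, that is, if the tie is the only best relation or exactly two relations are best.
\end{itemize}
Its strongly connected components are called components.
A component is \emph{tie-dominant} if the tie is a best relation for every pair inside it.
\end{definition}

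An arc can be missing only in the first two cases.
Hence, for distinct $x,y\in V$,
\begin{align}\label{eq:missing}
(y,x)\notin B_W\quad\Longrightarrow\quad x\succ y\text{ is best}.
\end{align}

\section{Main results}\label{sec:main}

The following statements are Theorem~1, Theorem~2, and Corollary~1 of~\cite{KS}.
Each concerns an arbitrary instance $\texttt{LOPT}(W)$.

\begin{theorem}[Non-strict strong Condorcet criterion]\label{thm:strict}
If an arc $(u,v)\in B_W$ joins two different components, then every optimal ranking $\pi$ satisfies $\pi(u)<\pi(v)$.
\end{theorem}

\begin{theorem}[Tie property]\label{thm:tie}
Some optimal ranking is constant on each tie-dominant component.
Furthermore, if a pair $\{u,v\}$ lies inside a tie-dominant component and $w^\sim_{uv}>\max\{w^\succ_{uv},w^\succ_{vu}\}$, then every optimal ranking $\pi$ satisfies $\pi(u)=\pi(v)$.
\end{theorem}

\begin{corollary}\label{cor:structure}
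Some optimal ranking $\sigma$ is constant on each tie-dominant component and also satisfies $\sigma(s)<\sigma(t)$ whenever $s$ and $t$ lie in different components and $t$ is reachable from $s$ in $H_W$.
\end{corollary}

\begin{example}\label{ex:five}
Let $V=\{a,b,x,y,z\}$.
Give weight $1$ to the relations
\begin{align*}
a\sim b,\qquad b\succ x,\qquad x\succ y,\qquad y\succ z,\qquad z\succ x,
\end{align*}
and weight $0$ to all others.
The components are $\{a,b\}$, which is tie-dominant, and $\{x,y,z\}$, which is not.
By the two theorems, every optimal ranking has $a\sim b\succ x$.
The last three displayed relations cannot all hold, so $f\le 4$.
This bound is attained by both
\begin{align*}
\pi:\ y\succ z\succ a\sim b\succ x
\qquad\text{and}\qquad
\sigma:\ a\sim b\succ y\succ z\succ x.
\end{align*}
Only the second is as described in Corollary~\ref{cor:structure}.
The construction in the next section turns $\pi$ into $\sigma$.
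\end{example}

\section{Proofs of the main results}\label{sec:proofs}

List the components as $Y_1,\ldots,Y_m$ in topological order, so that no arc goes from a later component to an earlier one.
(For instance, sort them by the number of vertices from which they can be reached. This number strictly increases along each arc between components.)

Let $\pi$ be any optimal ranking.
Let $\sigma$ be the ranking that
\begin{itemize}
\item places all of $Y_i$ above all of $Y_j$ whenever $i<j$,
\item ties all candidates inside each tie-dominant component, and
\item selects the same relations as $\pi$ inside every other component.
\end{itemize}
Call a pair \emph{easy} if it meets two different components or lies inside a tie-dominant component.

\begin{claim}\label{claim:main}
The ranking $\sigma$ is optimal, and $\pi$ selects a best relation for every easy pair.
\end{claim}

The claim gives all three statements.
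In Theorem~\ref{thm:strict}, the pair $\{u,v\}$ is easy.
It carries only the arc $(u,v)$, as its ends lie in different components, so its only best relation is $u\succ v$.
In the second part of Theorem~\ref{thm:tie}, the pair $\{u,v\}$ is easy and its only best relation is $u\sim v$.
Finally, $\sigma$ is the ranking required by the first part of Theorem~\ref{thm:tie} and by Corollary~\ref{cor:structure}, because a directed path never moves to an earlier component.

\begin{proof}[Proof of Claim~\ref{claim:main}]
The ranking $\sigma$ selects a best relation for every easy pair.
Inside a tie-dominant component, this holds by definition.
For $x\in Y_i$ and $y\in Y_j$ with $i<j$, it holds by~\eqref{eq:missing}, since $(y,x)\notin B_W$.
On all other pairs, $\sigma$ agrees with $\pi$.
As $\pi$ is optimal,
\begin{align}\label{eq:key}
0\ \ge\ f(\sigma)-f(\pi)\ =\ \sum_{e\text{ easy}}\bigl(M_e-w_e(\pi)\bigr).
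\end{align}
Every summand is nonnegative, so every summand is zero and $f(\sigma)=f(\pi)$.
\end{proof}

\section{Related work}\label{sec:related}

Stacking blocks while keeping the order inside each block is the standard argument for Condorcet-type criteria such as that of Truchon~\cite{Truchon}.
For the \texttt{LOP}, it is known that optimal orders of the components, concatenated in topological order, form an optimal order.
Ando et al.~\cite[Theorem~3.1]{ASS} recall this fact as the strong decomposition theorem.

For rankings with ties and weights derived from input rankings, decompositions were given by Yoo and Escobedo~\cite{YE}, Akbari and Escobedo~\cite{AE}, and Andrieu et al.~\cite{Andrieu21,Andrieu23}.
The work of Andrieu et al.\ is the closest to our construction.
They split an instance along the strongly connected components of a graph of pairwise costs, and they study partitions respected by all optimal rankings.
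As we recall it, that line of work also merges a component into one rank when ties are cheapest, and it uses the graph $D_W$ of Section~\ref{sec:conclusion}.
We claim none of these ideas as new.
The map $\pi\mapsto\sigma$ is also an improving map, in the sense used by Stein and Andres~\cite{SA} for linear orders and by Stein et al.~\cite{SIA} for preorders.

Kawashima and Sukegawa~\cite{KS} compare objective values pair by pair, as we do, but for arc sets.
Much of their proof is spent showing that the modified arc sets still represent rankings.
That question does not arise for $\sigma$, which is a concatenation of rankings.
They also stack components in the proof of their corollary, where both theorems are invoked to obtain the required optimal ranking.
Inequality~\eqref{eq:key} reverses this dependence: the optimality of the stacked ranking needs neither theorem, and the vanishing of the summands supplies the rest of both.
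No result cited in this section is used in our proof.

\section{Concluding remarks}\label{sec:conclusion}

The \texttt{NSCC} and the forced ties of the tie property are two cases of one fact: an optimal ranking selects a best relation for every easy pair.

The proof of Claim~\ref{claim:main} uses the definition of $H_W$ only through~\eqref{eq:missing}.
The claim therefore holds for every directed graph on $V$ with that property, when components and easy pairs are taken in that graph.
The smallest such graph, $D_W$, has the arc $(y,x)$ exactly when $x\succ y$ is not best, and it can give more information than $H_W$.
For example, on $V=\{a,b,c\}$, give weight $1$ to $a\succ b$, $a\sim b$, $b\succ c$, $b\sim c$, and $a\succ c$, and weight $0$ to the other relations.
Then $H_W$ has a single component, which is not tie-dominant, so Theorems~\ref{thm:strict} and~\ref{thm:tie} fix nothing.
The arcs of $D_W$ are $(a,b)$, $(b,c)$, and $(a,c)$.
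Every pair is thus easy in $D_W$, and every optimal ranking has $a\succ c$.

\end{document}
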